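\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal rates and an inverse theorem for random features]{Optimal approximation rates of Banach space-valued\\ random feature models and an inverse theorem\\ for random neural networks}
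\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the approximation power of random neural networks whose inner parameters are drawn from a fixed distribution. We first show that in every Banach space, and for every initialization with a density, analytic random features attain the Kolmogorov widths of the feature map up to a fixed power. We deduce that random neural networks with activation tanh, sigmoid, softplus, SiLU, GELU, or sine approximate every function on a bounded domain as well as polynomials with a proportional number of coefficients, up to an exponentially small term. For GELU and sine, the proportion can be taken arbitrarily close to one. Hence one and the same initialization yields the optimal rate $N^{-(s-k)/m}$ for $W^{s,p}$-functions in the $W^{k,p}$-norm, for all $s>k$ and $1\le p\le\infty$, without logarithmic factors.

We also prove an inverse theorem that holds for every continuous activation function. Together, the two results show that for uniform, Gaussian, and many other initializations, a compactly supported function is approximated in $L^2$ at the rate $N^{-s/m}$ if and only if it belongs to the Besov space $B^s_{2,\infty}$. Finally, unregularized least squares attains the minimax rate up to a logarithm and adapts to the intrinsic dimension of the data.
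\end{abstract}

\maketitle

\section{Introduction}

A \emph{random feature model} is a linear combination of $N$ features whose parameters are sampled independently and then frozen (see \cite{rahimi}). The main example is a \emph{random neural network}, or extreme learning machine, in which only the output layer is fitted (see \cite{huang,ggo}). Neufeld and Schmocker \cite{ns} placed these models in an arbitrary Banach space. They proved a universal approximation theorem, which applies to every target but gives no rate, and a Monte Carlo rate, at best $N^{-1/2}$, which applies to targets in a Barron space. This leaves two basic questions. Which functions does a random neural network approximate at a given rate? And how much is lost by sampling the inner parameters instead of choosing them?

Rates beyond Monte Carlo are known in several settings. Bach \cite{bach} obtained them in Hilbert spaces by sampling from leverage scores, and Liu, Mao, and Xu \cite{lmx} for powers of the ReLU in $L^2$, in both cases with logarithmic oversampling. More recently, Fu and Wang \cite{fuwang} reached the optimal order in the Hilbertian Sobolev scale with deterministic and random sigmoidal networks. Li, Mao, and Xu \cite{limaoxu} treated analytic activation functions with deterministic quasi-Chebyshev parameters, and Ming and Yu \cite{mingyu} proved spectral convergence with adapted sampling densities. Mehmood and Gonon \cite{mg} proved the rate $N^{-1/2}$ for sufficiently smooth functions with heavy-tailed weights, and raised the cases of rougher functions and of Gaussian weights. For a fixed degree and a dimension tending to infinity, random features are known to behave like polynomial regression (see \cite{gmmm}). To the best of our knowledge, no earlier result gives the optimal order for an arbitrary fixed initialization, or identifies the functions for which such an initialization attains a given order.

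Our first contribution is a comparison with the best linear subspaces (Theorem~\ref{ThmWidth}). If the feature map is analytic, then the span of $N$ random features attains the Kolmogorov width of order $(1-\eps)N$ up to a fixed power. The Banach space is arbitrary, and the initialization only needs a density. The proof combines a basis of maximal volume with the sample compression argument of Littlestone and Warmuth \cite{lw} and with propagation of smallness (see \cite{vessella}). Comparisons of this kind are known for \emph{greedily selected} features in the theory of reduced bases (see \cite{dpw,cddn}). Here nothing is selected.

Our second contribution is a quantitative universal approximation theorem (Theorem~\ref{ThmDirect}). For the usual smooth activation functions, $N$ random neurons in $m$ variables approximate \emph{every} function as well as polynomials of degree $cN^{1/m}$. This gives the optimal rates in all Sobolev norms, including the uniform norm, exponential rates for analytic functions, and rates governed by the intrinsic dimension of the domain. The initialization is not tuned to the width, the smoothness, the norm, or the domain. The idea of producing polynomials by differentiating a neuron in its weights goes back to \cite{leshno,mhaskar}, where the weights are chosen close to zero. In our setting they cannot be chosen and may stay far from zero.

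Our third contribution is an inverse theorem (Theorem~\ref{ThmInverse}). For \emph{every} continuous activation function, and with no bound on the readout, the rate $N^{-s/m}$ in $L^2$ forces smoothness of order $s$. In particular, the dimension-free exponent $1/2$ corresponds exactly to $m/2$ derivatives. Lower bounds by symmetry and dimension counting appear in \cite{ys,hsu}. We use the affine group, which turns such a count into a regularity statement for a single function.

The results have three limitations. The constants may depend on the dimension. The readouts can be very large, which is unavoidable (see Remark~\ref{RemOpt}). On unbounded domains, we treat only Gaussian weight functions and four entire activation functions.

\subsection{Outline}
Section~\ref{SecRFL} fixes the setting. Section~\ref{SecAR} contains the approximation rates, Section~\ref{SecInv} the inverse theorem, and Section~\ref{SecLS} the generalization error. The proofs are given in Sections~\ref{SecProofs1} and~\ref{SecProofs2}.

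\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $|Z|$ for the Lebesgue measure of a set $Z$. For a closed ball $B\subset\R^q$ and $\tau>0$, we put $B^\tau:=\{z\in\mathbb{C}^q:\dist(z,B)<\tau\}$. The Kolmogorov widths of a subset $K$ of a Banach space $X$ are
\[
d_n(K):=\inf_{\dim V\le n}\ \sup_{x\in K}\dist_X(x,V).
\]
The space of polynomials on $\R^m$ of total degree at most $n$ is $\Pol_n$, and $E_n(f):=\dist_X(f,\Pol_n)$. For a polynomial $P$, we denote by $|P|_1$ the sum of the absolute values of its coefficients. We put $\nu_N:=(m!\,N)^{1/m}$, so that $\dim\Pol_{\lfloor\nu_N\rfloor}=(1+o(1))N$. For $s>0$, the Besov space $B^s_{2,\infty}(\R^m)$ consists of all $h\in L^2(\R^m)$ with $\int_{\|\xi\|>\lambda}|\widehat h(\xi)|^2d\xi=\Oh(\lambda^{-2s})$ as $\lambda\to\infty$.

The constants $c,C>0$ may change from line to line. They may depend on the fixed data, but not on $N$, on polynomial degrees, or on the sample. An event holds \emph{with overwhelming probability} if its probability is at least $1-Ce^{-N/C}$. By the Borel--Cantelli lemma, it then holds almost surely for all large $N$.

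\section{Random feature learning}\label{SecRFL}

Let $X$ be a real Banach space and let $g:\R^q\to X$ be a continuous feature map. The following assumption is in force throughout.

\begin{assumption}
The parameters $(\theta_i)_{i\in\N}$ are i.i.d., and their law $\mu$ has a Lebesgue density $p_\theta$ on $\R^q$.
\end{assumption}

The density need not be positive or bounded, and it does not depend on $N$.

\begin{definition}
We put $S_N:=\linspan\{g(\theta_1),\dots,g(\theta_N)\}$ and $e_N(x):=\dist_X(x,S_N)$ for $x\in X$.
\end{definition}

The distance $e_N(x)$ is an infimum over rational readouts. It is therefore a random variable, and it is attained up to any tolerance by readouts that depend measurably on the initialization. Thus it is the smallest error of a random feature model in the sense of \cite{ns}. Since $e_N(x)\le\|x\|_X$, bounds with overwhelming probability imply bounds in the Bochner norms used there.

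\subsection{Random neural networks}
Here $q=m+1$, $\vartheta=(a,b)\in\R^m\times\R$, and $g(a,b):=\rho(a^\top\cdot-b)$ for an activation function $\rho:\R\to\R$. Vector-valued functions can be treated coordinate by coordinate. If $\rho$ is real-analytic, we write $\rho_j:=\rho^{(j)}(0)/j!$.

\begin{definition}\label{DefReg}
A real-analytic function $\rho:\R\to\R$ is \emph{regular of index} $\sigma\ge0$ if there is some $A\ge1$ such that
\[
|\rho_j|\le A^{j+1}(j!)^{-\sigma}\quad\text{and}\quad|\rho_j|+|\rho_{j+1}|\ge A^{-j-1}(j!)^{-\sigma}\qquad\text{for all }j\in\N_0.
\]
\end{definition}

\begin{example}
The following activation functions are regular.
\begin{enumerate}
\item Index $0$: $\tanh$, sigmoid, softplus, SiLU, and $\arctan$. For $\tanh$ we have $|\rho_{2l-1}|=2(2/\pi)^{2l}\sum_{i\ge0}(2i+1)^{-2l}$. The next three arise from $\tanh$ by affine changes, integration, and multiplication by the variable.
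\item Index $1/2$: the error function $\operatorname{erf}$, GELU, and $s\mapsto e^{-s^2}$.
\item Index $1$: sine and cosine.
\end{enumerate}
Since $\cos(a^\top\cdot-b)$ is a combination of $\cos(a^\top\cdot)$ and $\sin(a^\top\cdot)$, our upper bounds also apply to the random trigonometric features of \cite{ns}.
\end{example}

\begin{assumption}\label{AssX}
The set $U\subset\R^m$ is bounded and measurable, and $X$ is a Banach space of (equivalence classes of) functions on $U$ such that
\begin{enumerate}
\item for some $k\in\N_0$, the restriction map $C^k_b(\R^m)\to X$ is bounded;
\item $|U|>0$, and $X$ embeds continuously into $L^1(U)$.
\end{enumerate}
\end{assumption}

This covers the Lebesgue, Sobolev, and H\"older spaces on bounded domains.

\section{Approximation rates}\label{SecAR}

We call $g$ \emph{analytic} if it is given by a norm-convergent power series near each point of $\R^q$.

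\begin{theorem}[Kolmogorov widths]\label{ThmWidth}
Let $X$ be any Banach space, let $g:\R^q\to X$ be analytic, and let $\eps\in(0,1)$. Let $B$ be a closed ball around the origin with $\mu(B)\ge1-\eps/4$. Then there exist $c,C>0$ such that for every $N\in\N$, with probability at least $1-2e^{-\eps^2N/8}$,
\[
d_N(g(B))\ \le\ \sup_{\vartheta\in B}e_N(g(\vartheta))\ \le\ C\,d_{\lfloor(1-\eps)N\rfloor}(g(B))^{c}.
\]
\end{theorem}

The upper bound extends to the closed absolutely convex hull of $g(B)$, and hence to trained models of any width with parameters in $B$ and normalized readout. If the widths decay like $\exp(-cn^\alpha)$, then so does the error of the random features, with the same $\alpha$, whatever the number $q$ of parameters.

\subsection{Random neural networks}

\begin{theorem}[Quantitative universal approximation]\label{ThmDirect}
Let Assumption~\ref{AssX} hold and let $\rho$ be regular. Then there exists $c_0\in(0,1)$ such that, with $n:=\lfloor c_0\nu_N\rfloor$ and with overwhelming probability,
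\begin{equation}\label{EqDirect}
e_N(f)\le E_n(f)+e^{-n}\|f\|_X\qquad\text{for all }f\in X.
\end{equation}
If $\rho$ is entire, then every $c_0\in(0,1)$ is admissible. If $\rho$ is merely real-analytic and non-polynomial, both statements hold for all $N$ in an infinite deterministic set.
\end{theorem}

No $c_0>1$ is possible, because a subspace of dimension larger than $N$ contains a unit vector at distance one from $S_N$ (see \cite[Chapter~II]{pinkus}). For GELU and sine, each random neuron is thus asymptotically worth one polynomial coefficient.

\begin{corollary}[Optimal rates]\label{CorRates}
Let $\rho$ be regular. Each of the following holds with overwhelming probability.
\begin{enumerate}
\item Let $U$ be a bounded Lipschitz domain, $p\in[1,\infty]$, $0\le k<s$ integers, and $X=W^{k,p}(U)$. Then
\[
e_N(f)\le CN^{-(s-k)/m}\|f\|_{W^{s,p}(U)}\qquad\text{for all }f\in W^{s,p}(U).
\]
\item Let Assumption~\ref{AssX} hold and let $f$ be real-analytic near a closed cube whose interior contains $\overline U$. Then $e_N(f)\le C\exp(-cN^{1/m})$.
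\item Let $U$ be a compact subset of a real algebraic set of dimension $m_0\in\{1,\dots,m\}$, let $X=C^0(U)$, and let $s\in\N$. Then
\[
e_N(f)\le CN^{-s/m_0}\|f\|_{C^s_b(\R^m)}\qquad\text{for all }f\in C^s_b(\R^m).
\]
If $\rho$ has index $0$, the same holds for compact subsets of real-analytic submanifolds of dimension $m_0$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{RemOpt}
The rate in (i) is the order of the Kolmogorov widths of the Sobolev ball, so no $N$-dimensional space does better (see \cite[Chapter~VII]{pinkus}). For the sigmoid and $k=0$, even fully trained networks cannot beat $(N\ln N)^{-s/m}$ on this ball (see \cite{mm}). Training the inner parameters therefore gains at most a logarithm.

The price is the size of the readout. Let $\mu$ have compact support. By \eqref{EqBernstein} below, a network whose readout has $\ell^1$-norm at most $Y\ge2$ lies within $CYe^{-cL}$ of $\Pol_L$. The worst-case error of such networks on the Sobolev ball is therefore at least $cL^{k-s}-CYe^{-cL}$ for all $L\in\N$, and hence at least $c(\ln Y)^{k-s}$. So the optimal rate requires $\ln Y\ge cN^{1/m}$, and arguments that keep a Barron norm bounded cannot reach it.
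\end{remark}

\subsection{Unbounded domains}
The numerical examples in \cite{ns} use Gaussian weight functions on $\R^m$. By rescaling, it suffices to consider the standard Gaussian density $w$.

\begin{theorem}[Weighted Sobolev spaces]\label{ThmGauss}
Let $X=W^{k,2}(\R^m,w)$ and let $\rho$ be sine, cosine, $\operatorname{erf}$, or GELU. Then \eqref{EqDirect} holds with overwhelming probability for some $c_0>0$. For sine and cosine, every $c_0\in(0,1)$ is admissible. In particular, for integers $s>k$,
\[
e_N(f)\le CN^{-(s-k)/(2m)}\|f\|_{W^{s,2}(\R^m,w)}\qquad\text{for all }f\in W^{s,2}(\R^m,w),
\]
and this is the order of the corresponding Kolmogorov widths.
\end{theorem}

\section{Inverse theorem}\label{SecInv}

An inverse theorem needs a condition on the initialization, since a density could otherwise concentrate near the neurons of one particular rough function. For $a\ne0$ and $r>0$, put
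\[
\overline p(a,b):=\sup\big\{p_\theta(\vartheta):\|\vartheta-(a,b)\|<\|a\|/2\big\},\qquad\Lambda(r):=\int_{\|\vartheta\|\le r}\overline p(\vartheta)\,d\vartheta.
\]

\begin{definition}
Suppose that $\E[\|\theta_1\|^\gamma]<\infty$ for some $\gamma>0$. We call $\mu$ \emph{tame} if $\Lambda$ is bounded, and \emph{almost tame} if $\Lambda(r)=\Oh(r^\delta)$ as $r\to\infty$ for every $\delta>0$.
\end{definition}

\begin{example}
Every density with $p_\theta(\vartheta)\le C(1+\|\vartheta\|)^{-m-1-\delta}$ for some $\delta>0$ is tame. This includes uniform and Gaussian laws and the Student law $\mathbf t_{m+1}$. For the product $\mathbf t_m\otimes\mathbf t_1$ used in \cite{ns}, we have
\[
\overline p(a,b)\le C(1+\|a\|)^{-m-1}\big(1+(|b|-\|a\|)_+\big)^{-2}.
\]
Hence $\Lambda(r)=\Oh(\ln r)$, and this law is almost tame.
\end{example}

\begin{theorem}[Inverse theorem]\label{ThmInverse}
Let $\rho:\R\to\R$ be any continuous function, let $U\subset\R^m$ be bounded and open, and let $X=L^2(U)$. Suppose that $f\in X$ and $s>0$ satisfy
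\begin{equation}\label{EqRate}
\E\big[e_N(f)^2\big]^{1/2}=\Oh(N^{-s/m}).
\end{equation}
\begin{enumerate}
\item If $\mu$ is tame and $f$ vanishes outside a compact subset of $U$, then $f\in B^s_{2,\infty}(\R^m)$.
\item If $\mu$ is almost tame, then $f\in H^{s'}_{\mathrm{loc}}(U)$ for all $s'<s$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Characterization]\label{CorIff}
Let $\rho$ be regular, let $\mu$ be tame, and let $U$ be bounded and open. Let $f\in L^2(U)$ vanish outside a compact subset of $U$, and let $s>0$. Then \eqref{EqRate} holds if and only if $f\in B^s_{2,\infty}(\R^m)$.
\end{corollary}

\begin{remark}
In this setting, the Monte Carlo rate $N^{-1/2}$ holds precisely on $B^{m/2}_{2,\infty}(\R^m)$. Moreover, by Theorem~\ref{ThmInverse}~(ii), every Barron-type condition that guarantees this rate for an almost tame initialization implies local $L^2$-smoothness of every order below $m/2$. No choice of activation function avoids this.
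\end{remark}

\section{Least squares and generalization error}\label{SecLS}

Let $w$ be any probability measure on $U$. Let $(V_j,Y_j)_{j=1,\dots,J}$ be i.i.d.\ and independent of the initialization, with $V_1\sim w$ and $\E[Y_1|V_1]=f(V_1)$. Assume that $|f|\le K$ and $\operatorname{Var}(Y_1|V_1)\le K^2$. Let $G_{N,J}$ be a measurable minimizer of $\sum_j|Y_j-G(V_j)|^2$ over $G\in S_N$, and let $T_K$ denote truncation to $[-K,K]$. For noiseless data, this is the algorithm of \cite{ns} without derivative observations.

\begin{corollary}[Generalization error]\label{CorLS}
In the setting of Corollary~\ref{CorRates}~{\upshape(iii)}, let $\|f\|_{C^s_b(\R^m)}\le K$, $J\ge2$, and $N:=\lceil(J/\ln J)^{m_0/(2s+m_0)}\rceil$. Then
\[
\E\big[\|f-T_KG_{N,J}\|_{L^2(w)}^2\big]^{1/2}\le C\Big(\frac{\ln J}{J}\Big)^{s/(2s+m_0)}.
\]
\end{corollary}

For noisy data this is the minimax rate up to the logarithm (see \cite{stone}). It applies to all $s\in\N$, and it improves on the exponent $1/4$ of \cite{ns} as soon as $s>m_0/2$.

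\section{Proof of results in Section~\ref{SecAR}}\label{SecProofs1}

We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If $K\subset\R^q$ is a convex body, $Z\subseteq K$ has positive measure, and $Q$ is a polynomial of degree at most $L$, then $\sup_K|Q|\le(4q|K|/|Z|)^L\sup_Z|Q|$. Together with the classical bound $|Q|_1\le C^L\sup_K|Q|$, it gives
\begin{equation}\label{EqRemez}
|Q|_1\le(C/|Z|)^L\sup_Z|Q|,
\end{equation}
where $C$ depends only on $K$.

\subsection{Proof of Theorem~\ref{ThmWidth}}
The first lemma does not use analyticity.

\begin{lemma}\label{LemComp}
Let $\eps\in(0,1)$ and let $B$ be a closed ball with $\mu(B)\ge1-\eps/4$. There exists $\eta>0$, depending only on $\eps$ and $\mu$, such that for all $N\in\N$ and all integers $0\le n\le(1-\eps)N$, the set
\[
Z:=\big\{\vartheta\in B:\dist_X(g(\vartheta),S_N)\le(n+1)\,d_n(g(B))\big\}
\]
satisfies $|Z|\ge\eta$ with probability at least $1-2e^{-\eps^2N/8}$.
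\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,N\}$, define $Z_I\subseteq Z$ in the same way, with $\linspan\{g(\theta_i):i\in I\}$ in place of $S_N$. Let $I_B:=\{i\le N:\theta_i\in B\}$. We claim that for every realization there is some $I\subseteq I_B$ with at most $n$ elements such that $\theta_j\in Z_I$ for all $j\in I_B$.

Fix $\delta>d_n(g(B))$. Choose vectors $(v_j)_{j\in I_B}$ in a subspace of dimension at most $n$ with $\|g(\theta_j)-v_j\|_X\le\delta$. Among them, choose a basis $(v_i)_{i\in I}$ of their span whose determinant has maximal absolute value. By Cramer's rule, $v_j=\sum_{i\in I}\lambda_{ji}v_i$ with $|\lambda_{ji}|\le1$. Hence
\[
\Big\|g(\theta_j)-\sum_{i\in I}\lambda_{ji}\,g(\theta_i)\Big\|_X\le(n+1)\delta\qquad\text{for all }j\in I_B.
\]
There are only finitely many sets $I$, so the claim follows by letting $\delta\downarrow d_n(g(B))$.

By Hoeffding's inequality, $I_B$ has at least $(1-\eps/2)N$ elements except with probability $e^{-\eps^2N/8}$. Suppose that it does, and that $\mu(Z)<\eta_0:=9^{-2/\eps}$. Then there are disjoint index sets $I,I'$ such that $I'$ has at least $\eps N/2$ elements, $\mu(Z_I)<\eta_0$, and $\theta_j\in Z_I$ for all $j\in I'$. For a fixed pair $(I,I')$, conditioning on $(\theta_i)_{i\in I}$ shows that this has probability at most $\eta_0^{\eps N/2}=9^{-N}$. There are at most $3^N$ pairs. Therefore $\mu(Z)\ge\eta_0$ with the stated probability. Since $\mu$ is absolutely continuous, this implies $|Z|\ge\eta$.
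\end{proof}

The second lemma is a known form of propagation of smallness (see \cite{vessella}). We include a proof.

\begin{lemma}\label{LemProp}
Let $B\subset\R^q$ be a closed ball and let $\tau,\eta>0$. There exists $c>0$ with the following property. If $\Phi$ is holomorphic on $B^\tau$ with $|\Phi|\le1$, and if $|\Phi|\le\delta$ on a set $Z\subseteq B$ with $|Z|\ge\eta$, then $|\Phi|\le3\delta^c$ on $B^{\tau/8}$.
\end{lemma}

\begin{proof}
We may assume that $0<\delta\le1$. Tile $\R^q$ by cubes of side $h\le1$. The cubes meeting $B$ have bounded total volume. So one of them, $K$, satisfies $|Z\cap K|\ge\eta_1|K|$, with $\eta_1>0$ independent of $h$ and $Z$. Pick $\vartheta_0\in K\cap B$ and let $\Delta\supset K$ be the closed complex ball of radius $\sqrt q\,h$ around $\vartheta_0$. After rescaling, \eqref{EqRemez} gives $\sup_\Delta|Q|\le C_1^L\sup_{Z\cap K}|Q|$ for polynomials of degree at most $L$, with $C_1\ge2$ independent of $h$.

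By Cauchy's estimates, we can fix $h$, independently of $\Phi$, such that $\sqrt q\,h\le\tau/8$ and such that for every $L\in\N_0$ the Taylor polynomial $Q$ of $\Phi$ at $\vartheta_0$ of degree $L$ satisfies $|\Phi-Q|\le C_1^{-2(L+1)}$ on $\Delta$. Choose $L$ with $C_1^{-2(L+1)}<\delta\le C_1^{-2L}$. Then
\[
\sup_\Delta|\Phi|\le2\delta C_1^L+\delta\le3\sqrt\delta.
\]
Hadamard's three circles theorem, applied on complex lines through $\vartheta_0$, gives $|\Phi|\le3\delta^{c}$ on the complex ball of radius $\tau/8$ around $\vartheta_0$. By the same theorem, a bound $\delta'$ on the ball of radius $\tau/8$ around a point of $B$ implies the bound $\sqrt{\delta'}$ on the concentric ball of radius $\tau/4$. A bounded number of such steps reaches every point of $B^{\tau/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmWidth}]
The lower bound holds because $\dim S_N\le N$. For the upper bound, put $n:=\lfloor(1-\eps)N\rfloor$ and $d_n:=d_n(g(B))$. Piecewise Taylor approximation of $g$ of degree $2q-1$ shows that $d_n=\Oh(n^{-2})$. Hence $(n+1)d_n\le Cd_n^{1/2}$.

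By analyticity and compactness, the functions $\Phi:=x^*\circ g$ with $x^*\in X^*$ and $\|x^*\|\le1$ extend holomorphically to a common set $B^\tau$, with a common bound. If $x^*$ vanishes on $S_N$, then $|\Phi|\le Cd_n^{1/2}$ on the set $Z$ of Lemma~\ref{LemComp}. On the event $|Z|\ge\eta$, Lemma~\ref{LemProp} therefore gives
\begin{equation}\label{EqSmall}
\sup_{B^{\tau/8}}|\Phi|\le Cd_n^{\,c}\qquad\text{whenever }\|x^*\|\le1\text{ and }x^*|_{S_N}=0.
\end{equation}
By the Hahn--Banach theorem, $e_N(x)$ is the supremum of $|x^*(x)|$ over these functionals. This proves the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmDirect} and Corollary~\ref{CorRates}}
We first locate large Taylor coefficients of $\rho$.

\begin{lemma}\label{LemTaylor}
Let $\rho$ be real-analytic and non-polynomial. There exist $A_1\ge1$ and an infinite set $\mathcal J\subseteq\N$ such that the following holds.
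\begin{enumerate}
\item If $\rho$ is not entire, then $|\rho_j|\ge A_1^{-j}$ for all $j\in\mathcal J$.
\item If $\rho$ is entire, then there are numbers $R_j\to\infty$ with $|\rho_i|R_j^i\le A_1^j|\rho_j|R_j^j$ for all $j\in\mathcal J$ and $i\in\N_0$.
\end{enumerate}
If $\rho$ is regular, then $\mathcal J$ can be chosen to meet $\{n,n+1\}$ for every $n\in\N$.
\end{lemma}

\begin{proof}
If $\rho$ is not entire, its Taylor series at the origin has finite radius of convergence, and (i) follows from the Cauchy--Hadamard formula. If $\rho$ is entire, choose for each $R\in\N$ an index $j(R)$ that maximizes $|\rho_i|R^i$. Since $\rho$ is not a polynomial, $j(R)\to\infty$. Let $\mathcal J$ consist of the positive indices obtained in this way, and choose $R_j\in\N$ with $j(R_j)=j$.

If $\rho$ is regular, let $\mathcal J$ consist of all $j\in\N$ with $|\rho_j|\ge\frac12A^{-j-1}j^{-\sigma j}$. This set meets every $\{n,n+1\}$, and for $\sigma=0$ it satisfies (i). For $\sigma>0$, put $R_j:=j^\sigma/A$. Then $|\rho_i|R_j^i\le A(j^i/i!)^\sigma\le Ae^{\sigma j}$ and $|\rho_j|R_j^j\ge\frac12A^{-2j-1}$, which gives (ii).
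\end{proof}

Let $D(L)\le\binom{L+m}{m}$ denote the dimension of $\Pol_L$ as a subspace of $X$.

\begin{proposition}\label{PropPoly}
Let Assumption~\ref{AssX}~{\upshape(i)} hold, let $\rho$ and $\mathcal J$ be as in Lemma~\ref{LemTaylor}, and let $\eps\in(0,1)$ and $H>0$. There exists $\kappa>1$ with the following property. If $n$ is sufficiently large, $\{n,n+1\}$ meets $\mathcal J$, and $D(\lfloor\kappa n\rfloor)\le(1-\eps)N$, then with probability at least $1-2e^{-\eps^2N/8}$,
\[
e_N(P)\le e^{-Hn}|P|_1\qquad\text{for all }P\in\Pol_n.
\]
If $\rho$ is entire, then every $\kappa>1$ has this property.
\end{proposition}

\begin{proof}
Fix a closed ball $B$ around the origin with $\mu(B)\ge1-\eps/4$. Put $L:=\lfloor\kappa n\rfloor$ and $\ell_\vartheta(u):=a^\top u-b$, and pick $j\in\mathcal J\cap\{n,n+1\}$. By inserting a cutoff function, we see that $\|\cdot\|_X$ is dominated by the $C^k$-norm on a fixed ball. In particular, $g$ is analytic.

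Let $\|x^*\|\le1$ with $x^*|_{S_N}=0$, and let $\Phi:=x^*\circ g$. The homogeneous part of degree $j$ of the Taylor series of $\Phi$ at the origin is
\[
\Phi_j(a,b)=\rho_j\,x^*(\ell_\vartheta^j)=\rho_j\sum_{|\beta|\le j}\frac{j!}{\beta!\,(j-|\beta|)!}\,x^*(u^\beta)\,a^\beta(-b)^{j-|\beta|}.
\]
The multinomial coefficients are at least one. Hence
\begin{equation}\label{EqMoments}
|x^*(P)|\le|P|_1\,|\Phi_j|_1/|\rho_j|\qquad\text{for all }P\in\Pol_j.
\end{equation}
By the Hahn--Banach theorem, it suffices to show that $|\Phi_j|_1/|\rho_j|\le e^{-Hn}$ for all such $x^*$.

Suppose first that $\rho$ is not entire. By Bernstein's theorem, polynomials approximate $\rho$ at a geometric rate on a complex neighborhood of any compact interval, and hence in $C^k$ on that interval. Composing with $\ell_\vartheta$ gives
\begin{equation}\label{EqBernstein}
\sup_{\vartheta\in B}E_L(g(\vartheta))\le Ce^{-cL}.
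\end{equation}
Thus $d_{\lfloor(1-\eps)N\rfloor}(g(B))\le Ce^{-cL}$. By \eqref{EqSmall} and Cauchy's estimates, $|\Phi_j|_1\le C^{j+1}e^{-cL}$ with the stated probability, where $c$ and $C$ do not depend on $\kappa$. Since $|\rho_j|\ge A_1^{-j}$, the claim follows for large $\kappa$.

Now let $\rho$ be entire and let $\kappa>1$ be arbitrary. There is some $C_0$ with $\|\ell_\vartheta^i\|_X\le C_0^{i+1}$ for all $\vartheta\in B$ and $i\in\N_0$. For large $n$ we have $L\ge j$ and $R_j\ge2C_0$. Lemma~\ref{LemTaylor}~(ii) then yields
\[
\sup_{\vartheta\in B}\Big\|g(\vartheta)-\sum_{i\le L}\rho_i\ell_\vartheta^i\Big\|_X\le C_0A_1^j|\rho_j|R_j^j\sum_{i>L}\Big(\frac{C_0}{R_j}\Big)^i\le C^L|\rho_j|R_j^{j-L}=:\delta.
\]
In particular, $d_{D(L)}(g(B))\le\delta$. By Lemma~\ref{LemComp}, with the stated probability the polynomial $\sum_{i\le L}\Phi_i$ is bounded by $(D(L)+2)\delta$ on a subset of $B$ of measure at least $\eta$. Now \eqref{EqRemez} gives $|\Phi_j|_1\le C^L\delta$, and therefore
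\[
|\Phi_j|_1/|\rho_j|\le C^LR_j^{-(L-j)}.
\]
Since $L-j\ge(\kappa-1)n-2$ and $R_j\to\infty$, this is at most $e^{-Hn}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDirect}]
Let $P\in\Pol_n$ be a best approximation of $f$ in $X$, so that $\|P\|_X\le2\|f\|_X$. By Assumption~\ref{AssX}~(ii) and Markov's inequality, $|P|\le C\|f\|_X$ on a subset of $U$ of measure at least $|U|/2$. Hence \eqref{EqRemez} gives $|P|_1\le C_2^n\|f\|_X$ for $n\ge1$, with some $C_2\ge1$. Proposition~\ref{PropPoly} with $H:=1+\ln C_2$ then yields
\[
e_N(f)\le\|f-P\|_X+e_N(P)\le E_n(f)+e^{-n}\|f\|_X.
\]

It remains to check its hypotheses. For $n=\lfloor c_0\nu_N\rfloor$ we have $D(\lfloor\kappa n\rfloor)\le(1+o(1))(\kappa c_0)^mN$, so we need $(\kappa c_0)^m<1-\eps$. If $\rho$ is not entire, take $\eps=1/2$ and then $c_0$ small. If $\rho$ is entire and $c_0<1$ is given, take $\eps$ and $\kappa-1$ small. The set $\{n,n+1\}$ meets $\mathcal J$ for all large $N$ if $\rho$ is regular, and for infinitely many $N$ in general. Small values of $N$ are absorbed into the constant in the probability bound.
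\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorRates}]
Part (i) follows from Theorem~\ref{ThmDirect} and the classical Jackson estimate
\begin{equation}\label{EqJackson}
\dist_{W^{k,p}(U)}(f,\Pol_n)\le Cn^{k-s}\|f\|_{W^{s,p}(U)}.
\end{equation}
To obtain \eqref{EqJackson}, extend $f$ with compact support in an open cube containing $\overline U$, rescale the cube to $(-1,1)^m$, substitute $u_i=\cos t_i$, and take de la Vall\'ee Poussin means. Part (ii) follows from Theorem~\ref{ThmDirect} and the geometric convergence of the Chebyshev expansion of $f$.

For (iii), Jackson's theorem on a cube containing $U$ gives some $P\in\Pol_n$ with uniform error at most $Cn^{-s}\|f\|_{C^s_b}$. By \eqref{EqRemez}, $|P|_1\le C^n\|f\|_{C^s_b}$. The Hilbert function of an algebraic set of dimension $m_0$ satisfies $D(L)\le CL^{m_0}$. So Proposition~\ref{PropPoly} applies with a large $H$ and $n=\lfloor cN^{1/m_0}\rfloor$, which proves the first assertion.

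If $\rho$ has index $0$, the proof of Proposition~\ref{PropPoly} uses $D(L)$ only through the bound $d_{D(L)}(g(B))\le Ce^{-cL}$. On an analytic submanifold, cover $U$ by finitely many small analytic charts on which the Taylor series of $g(\vartheta)$ converge geometrically, uniformly in $\vartheta\in B$. The products of a subordinate partition of unity with polynomials of degree at most $L$ in the chart coordinates span a space of dimension at most $CL^{m_0}$. This space approximates $g(B)$ within $Ce^{-cL}$, so the same proof applies.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmGauss}}

\begin{proof}
We keep the notation of the proof of Proposition~\ref{PropPoly}. The Gaussian moments give
\begin{equation}\label{EqGaussMom}
\|\ell_\vartheta^i\|_X\le C(C\|\vartheta\|)^i\sqrt{i!}.
\end{equation}
Since $\sigma\ge1/2$, the series $\sum_i\rho_i\ell_\vartheta^i$ converges in $X$ for small $\vartheta$. Thus \eqref{EqMoments} remains valid whenever $\rho_j\ne0$.

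Let $h_l$ be the orthonormal Hermite polynomials. By their explicit formula, the coefficient of degree $i$ of $h_l$ is at most $2^{l/2}/\sqrt{i!}$ in absolute value. Expand $P=\sum_\beta P_\beta u^\beta\in\Pol_n$ in products of Hermite polynomials and use $|\beta|!\le m^{|\beta|}\beta!$. This gives $\sum_\beta|P_\beta|\sqrt{|\beta|!}\le C^n\|P\|_X$. Now apply \eqref{EqMoments} to each monomial $u^\beta$, with the index $j\in\{|\beta|,|\beta|+1\}$ for which $|\rho_j|$ is larger. By Definition~\ref{DefReg},
\begin{equation}\label{EqGaussP}
|x^*(P)|\le C^n(n!)^{\sigma-1/2}\max_{j\le n+1}|\Phi_j|_1\,\|P\|_X\qquad\text{for all }P\in\Pol_n.
\end{equation}
As in the proof of Theorem~\ref{ThmDirect}, it suffices to bound the right-hand side by $\frac12e^{-n}\|P\|_X$ when $L=\lfloor\kappa n\rfloor$ and $D(L)\le(1-\eps)N$.

For sine and cosine we have $\sigma=1$. By \eqref{EqGaussMom}, the Taylor remainder of $g$ of degree $L$ is at most $C^L/\sqrt{L!}$ on $B$. Lemma~\ref{LemComp} and \eqref{EqRemez} give $|\Phi_j|_1\le C^L/\sqrt{L!}$ for all $j\le L$, as before. So \eqref{EqGaussP} is at most $C^Ln^{-(L-n)/2}\|P\|_X$. This suffices for every $\kappa>1$ and large $n$.

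For $\operatorname{erf}$ and GELU we have $\sigma=1/2$. Each derivative of $\rho$ is bounded at $z\in\mathbb{C}$ by $C(1+|z|)^Ce^{|\operatorname{Im}z|^2}$. Hence $g$ extends holomorphically to parameters with small imaginary part, and so it is analytic. Moreover, $\rho''(s)=\int e^{\mathbf i\xi s}\phi(\xi)\,d\xi$ with $|\phi(\xi)|\le Ce^{-\xi^2/8}$. Let $\zeta$ be standard normal and put $\lambda:=\|a\|$. For $(a,b)\in B$ and $l\ge2$, Gaussian integration by parts gives
\[
\big|\E[\rho(\lambda\zeta-b)h_l(\zeta)]\big|\le\frac{C\lambda^l}{\sqrt{l!}}\int_\R|\xi|^{l-2}e^{-(\lambda^2+1/4)\xi^2/2}\,d\xi\le C\Big(\frac{\lambda^2}{\lambda^2+1/4}\Big)^{l/2}.
\]
Since $\|h_l(v^\top\cdot)\|_X\le C(1+l)^{k/2}$ for unit vectors $v$, this proves \eqref{EqBernstein} in the present space. By \eqref{EqSmall}, $|\Phi_j|_1\le C^{j+1}e^{-cL}$ for all $j$, which suffices for large $\kappa$.

Finally, the squared norm of $W^{s,2}(\R^m,w)$ is equivalent to $\sum_\beta(1+|\beta|)^sf_\beta^2$, where $f_\beta$ are the Hermite coefficients of $f$. This gives $E_n(f)\le Cn^{-(s-k)/2}\|f\|_{W^{s,2}(\R^m,w)}$ and the order of the widths.
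\end{proof}

\section{Proof of results in Sections~\ref{SecInv} and~\ref{SecLS}}\label{SecProofs2}

\subsection{Proof of Theorem~\ref{ThmInverse}}
Fix $\delta_0\in(0,1/4)$. Let the matrix $M$ and the vector $t$ be independent and uniformly distributed on $\{\|M-I_m\|\le\delta_0\}$ and $\{\|t\|\le\delta_0\}$, respectively. Define the random affine map $Tu:=(M^\top)^{-1}(u-t)$. For $h\in L^2(\R^m)$, put
\[
\omega_n(h):=\inf_{\dim V\le n}\E\big[\dist_{L^2(\R^m)}(h\circ T,V)^2\big]^{1/2},
\]
where $V$ is deterministic. We first show that a function is smooth if its affine images lie close to a common subspace of small dimension.

\begin{lemma}\label{LemOrbit}
If $s>0$ and $\omega_n(h)=\Oh(n^{-s/m})$, then $h\in B^s_{2,\infty}(\R^m)$.
\end{lemma}

\begin{proof}
Put $F(\lambda):=\int_{\|\xi\|>\lambda}|\widehat h(\xi)|^2d\xi$, and let $\Pi$ be the orthogonal projection onto the frequencies $\|\xi\|>\lambda$. We have
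\[
\widehat{h\circ T}(\xi)=|\det M|\,e^{-\mathbf i\xi^\top t}\,\widehat h(M\xi)\qquad\text{and}\qquad\|\xi\|/2\le\|M\xi\|\le2\|\xi\|.
\]
Hence $\|\Pi(h\circ T)\|_{L^2}^2\ge cF(2\lambda)$.

For a unit vector $\xi_0\in\R^m$, the law of $(M-I_m)\xi_0$ has a bounded density, and by rotation invariance it does not depend on $\xi_0$. So $M\xi$ has a density bounded by $C\|\xi\|^{-m}$. Consequently,
\[
\E\big[|\widehat h(M\xi)|^2\big]\le C\lambda^{-m}F(\lambda/2)\qquad\text{for }\|\xi\|>\lambda.
\]
Let $v$ be a unit vector in the range of $\Pi$. Since $t$ has a bounded density, Plancherel's theorem in the variable $t$ gives
\[
\E\big[\langle h\circ T,v\rangle^2\big]\le C\int_{\R^m}\E\big[|\widehat h(M\xi)|^2\big]\,|\widehat v(\xi)|^2\,d\xi\le C\lambda^{-m}F(\lambda/2).
\]
Now let $\dim V\le n$. We have $\dist(h\circ T,V)\ge\dist(\Pi(h\circ T),\Pi V)$. Summing the last estimate over an orthonormal basis of $\Pi V$, we obtain
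\[
\omega_n(h)^2\ge cF(2\lambda)-Cn\lambda^{-m}F(\lambda/2).
\]
Choose $n:=\lfloor c_1\lambda^m\rfloor$ with $c_1>0$ small. Then, for all large $\lambda$,
\[
(2\lambda)^{2s}F(2\lambda)\le C+\tfrac12(\lambda/2)^{2s}F(\lambda/2).
\]
Since $F$ is bounded, iteration shows that $\lambda^{2s}F(\lambda)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmInverse}]
Let $K\subset U$ be compact. Choose an open set $U'\supset K$ with closure in $U$. Take $\delta_0$ so small that $T(U')\subseteq U$ and $T^{-1}(K)\subseteq U'$ for every value of $T$. We construct one subspace that approximates $f\circ T$ on average.

By Markov's inequality, for $r:=CN^{1/\gamma}$ the event $\{\|\theta_i\|\le r\text{ for all }i\le N\}$ has probability at least $1/2$. Conditionally on it, the parameters are i.i.d.\ with a density bounded by $2p_\theta$, and the mean of $e_N(f)^2$ at most doubles. Moreover,
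\[
g(a,b)\circ T=g(a',b'),\qquad\text{where }(a,b)=(Ma',\,b'-a'^\top t).
\]
For $a'\ne0$, the distance between these two parameters is less than $\|a'\|/2$. Hence, for each fixed $T$, the density $p_T$ of the conditioned and transformed parameters satisfies
\[
p_T\le2^{m+1}\,\overline p\,\mathbf 1_{\{\|\vartheta\|\le2r\}}=:\Lambda_N\,p_*,
\]
where $\Lambda_N:=2^{m+1}\Lambda(2r)$ and $p_*$ is a probability density that does not depend on $T$.

Draw $N_*:=\lceil2\Lambda_NN\rceil$ independent parameters from $p_*$, and let $S_*$ be the span of their neurons. For fixed $T$, accept each parameter $\vartheta$ independently with probability $p_T(\vartheta)/(\Lambda_Np_*(\vartheta))$. Given the set of accepted indices, the accepted parameters are i.i.d.\ with density $p_T$. Their number is binomial with mean at least $2N$, so it is smaller than $N$ with probability at most $e^{-N/4}$. By a change of variables and \eqref{EqRate},
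\[
\E\big[\dist_{L^2(U')}(f\circ T,S_*)^2\big]\le C\,\E[e_N(f)^2]+Ce^{-N/4}\|f\|_X^2\le CN^{-2s/m}
\]
for every fixed $T$. Average over $T$ and apply Fubini's theorem. This gives a realization $V$ of $S_*$ such that
\begin{equation}\label{EqCommon}
\dim V\le N_*\qquad\text{and}\qquad\E\big[\dist_{L^2(U')}(f\circ T,V)^2\big]\le CN^{-2s/m},
\end{equation}
where the expectation is now over $T$ only. We extend the elements of $V$ by zero outside $U'$.

For (i), let $K$ contain the support of $f$. Then $f\circ T$ vanishes outside $U'$, and $N_*\le CN$ because $\mu$ is tame. Since $\omega_n$ is non-increasing in $n$, \eqref{EqCommon} gives $\omega_n(f)=\Oh(n^{-s/m})$. Lemma~\ref{LemOrbit} concludes the proof of (i).

For (ii), let $\chi\in C_c^\infty(U)$, let $K$ be its support, and fix $\delta>0$. Since $\mu$ is almost tame, $N_*\le CN^{1+\delta}$. The functions $\chi\circ T$ are uniformly bounded in every $C^l_b(\R^m)$. By Jackson's theorem, there are polynomials $P_T$ of degree at most $N^\delta$ with $\sup_{U'}|\chi\circ T-P_T|\le CN^{-s/m}$. For all $v\in V$,
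\[
\|(\chi f)\circ T-P_Tv\|_{L^2(\R^m)}\le CN^{-s/m}\|f\|_X+C\|f\circ T-v\|_{L^2(U')}.
\]
The products of elements of $V$ with polynomials of degree at most $N^\delta$ span a space of dimension at most $CN^{1+(m+1)\delta}$. Hence $\omega_n(\chi f)=\Oh(n^{-s_1/m})$ with $s_1:=s/(1+(m+1)\delta)$. By Lemma~\ref{LemOrbit}, $\chi f\in B^{s_1}_{2,\infty}(\R^m)\subset H^{s'}(\R^m)$ for all $s'<s_1$. Since $\delta$ and $\chi$ were arbitrary, (ii) follows.
\end{proof}

\subsection{Proof of Corollaries~\ref{CorIff} and~\ref{CorLS}}

\begin{proof}[Proof of Corollary~\ref{CorIff}]
Necessity is Theorem~\ref{ThmInverse}~(i). Conversely, let $f\in B^s_{2,\infty}(\R^m)$ and fix an integer $l>s$. Splitting $\widehat f$ at $\|\xi\|=n$ gives $f=f_1+f_2$ with $\|f_1\|_{H^l}\le Cn^{l-s}$ and $\|f_2\|_{L^2}\le Cn^{-s}$. Applying \eqref{EqJackson} to $f_1$ on a ball containing $U$, we get $E_n(f)\le Cn^{-s}$. Theorem~\ref{ThmDirect} and the bound $e_N(f)\le\|f\|_X$ now give \eqref{EqRate}.
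\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorLS}]
Conditionally on the initialization, $S_N$ is a fixed linear space of dimension at most $N$. The bound for truncated least squares in \cite[Theorem~11.3]{gyoerfi} therefore gives
\[
\E\big[\|f-T_KG_{N,J}\|_{L^2(w)}^2\big]\le CK^2\,\frac{(1+\ln J)N}{J}+8\,\E\big[\dist_{L^2(w)}(f,S_N)^2\big].
\]
By Corollary~\ref{CorRates}~(iii), the last term is at most $CN^{-2s/m_0}$. Inserting the value of $N$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{bg} Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7, 1973.
\bibitem{cddn} A.~Cohen, W.~Dahmen, R.~DeVore, and J.~Nichols. Reduced basis greedy selection using random training sets. \emph{ESAIM Math. Model. Numer. Anal.} 54, 2020.
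\bibitem{dpw} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.
\bibitem{fuwang} Z.~Fu and Y.~Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.
\bibitem{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{ggo} L.~Gonon, L.~Grigoryeva, and J.-P.~Ortega. Approximation bounds for random neural networks and reservoir systems. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{gyoerfi} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{hsu} D.~Hsu, C.~Sanford, R.~Servedio, and E.-V.~Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{COLT}, 2021.
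\bibitem{huang} G.-B.~Huang, Q.-Y.~Zhu, and C.-K.~Siew. Extreme learning machine: theory and applications. \emph{Neurocomputing} 70, 2006.
\bibitem{leshno} M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{limaoxu} J.~Li, T.~Mao, and J.~Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.
\bibitem{lw} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\bibitem{lmx} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. Preprint, 2025.
\bibitem{mm} V.~Maiorov and R.~Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.} 13, 2000.
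\bibitem{mg} M.~A.~Mehmood and L.~Gonon. Random neural network expressivity for non-linear partial differential equations. arXiv:2605.25057, 2026.
\bibitem{mhaskar} H.~N.~Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{mingyu} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{ns} A.~Neufeld and P.~Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410.
\bibitem{pinkus} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{rahimi} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
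\bibitem{vessella} S.~Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Math.} 11, 1999.
\bibitem{ys} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
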